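# Efficiency of Semi-Supervised Treatment Effect Estimation via Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This study gives a short proof of the efficiency theorem of Kato (2025) for estimating the average treatment effect (ATE) with unlabeled covariates. The theorem bounds the asymptotic variance of every regular estimator from below and shows that a cross-fitted estimator attains the bound, in both a one-sample and a two-sample scenario. We treat the two scenarios at once and perturb the outcome density and the covariate densities one at a time. The ATE then moves exactly linearly, and the likelihood ratios are exactly uncorrelated, so Bessel's inequality produces the bound term by term. The argument needs no tangent space, pathwise derivative, local asymptotic normality, convolution theorem, or Bayesian information inequality. The weighting identity behind the linearity also proves attainment.

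## 1 Introduction

Covariates can often be recorded for many units whose treatments and outcomes are unavailable. Kato (2025) determines how much such unlabeled covariates help in estimating the ATE. That paper studies a one-sample scenario, in which labels are missing at random, and a two-sample scenario, in which the unlabeled covariates form a separate dataset. We mark its numbered items with the prefix K. Its main result consists of an efficiency bound for each scenario (Theorems K3.3 and K4.2) and the attainment of each bound (Theorems K3.5 and K4.4).

The established route to such a bound has two stages. One first computes an efficient influence function, by differentiating the target along general submodels and checking that a candidate gradient lies in the tangent space. One then invokes a general theorem that converts this function into a statement about regular estimators.

Both stages can be bypassed here. The ATE depends on three densities: that of the outcome and those of the two covariate populations. It is affine in each of them. Moreover, perturbations of different densities have uncorrelated likelihood ratios at every sample size. The variance of a statistic is at least the sum of its squared projections on these three ratios, and in the limit the three squares are the three terms of the efficiency bound.

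This study makes three contributions:

- We prove both efficiency bounds by one application of Bessel's inequality, without quoting any result of efficiency theory. The bound covers all regular estimators, whether or not they are unbiased or asymptotically linear, and outcomes may be unbounded.
- We prove attainment in both scenarios by one conditional moment bound.
- We show that a fourth perturbation gives the bounds for the average treatment effect on the treated (ATT).

**Scope of the contribution.** The bounds and estimators are those of Kato (2025), and what we offer is the proof. The main simplification concerns the lower bound. For attainment we use the standard cross-fitting decomposition (Chernozhukov et al., 2018, 2022), arranged so that it covers both scenarios. Appendices A and B contain the complete proofs.

**Related work.** The bounds descend from Robins et al. (1994) and Hahn (1998) and, for two samples, from Uehara et al. (2020). Kato (2025) follows their tangent-space method and appeals to Theorem 25.20 of van der Vaart (1998) and to its analogue for stratified sampling. That theorem rests on local asymptotic normality and the representation of estimators in a limit experiment; the formalization by Wei et al. (2026) records these dependencies. Kennedy (2022) shortens the computation of influence functions through von Mises expansions and derivative rules, but also quotes the lower-bound theorem.

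The closest elementary argument is that of Gill and Levit (1995), who bound the limiting variance of regular estimators using the van Trees inequality. That route requires a smooth prior and an integration by parts, and in the present problem one must still differentiate the ATE along suitable submodels.

The individual devices we use are classical. Projecting an unbiased estimator on likelihood ratios is due to Barankin (1949), Hammersley (1950), and Chapman and Robbins (1951). Espinasse and Rochet (2012) apply this idea to unbiased estimators in semiparametric models. Truncation is used to obtain asymptotic information inequalities by Gill and Levit (1995) and Pfanzagl (2001). Bounded linear perturbations, and the orthogonality of scores from different likelihood factors, are textbook material (Tsiatis, 2006). Our addition is to combine these devices with the separate affinity of the ATE, so that neither the target nor the likelihood has to be expanded.

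## 2 Problem Setting

### 2.1 Potential Outcomes and Average Treatment Effect

For $d\in\{1,0\}$, the potential outcome $Y(d)$ given $X=x$ has density $r_0(y\mid d,x)$, mean $\mu_0(d,x)$, and variance $\sigma_0^2(d,x)$. For a function $f(d,x)$, write $\Delta f(x)=f(1,x)-f(0,x)$. The conditional ATE is $\tau_0(x)=\Delta\mu_0(x)$.

Given covariate densities $p_0,q_0$ and a fixed $\beta\in[0,1]$, the evaluation density is $\kappa_0=\beta p_0+(1-\beta)q_0$. The ATE is

$$
\tau_0=\iint y\,\{r_0(y\mid 1,x)-r_0(y\mid 0,x)\}\,\{\beta p_0(x)+(1-\beta)q_0(x)\}\,\mathrm dy\,\mathrm dx. \tag{1}
$$

### 2.2 Observation

We observe two independent i.i.d. samples,

$$
W_i=(X_i,A_i,Y_i),\quad i\le m,\qquad\text{and}\qquad Z_k\sim q_0,\quad k\le l.
$$

Here $X\sim p_0$, and the label $A\in\{1,0,\mathrm{NA}\}$ has conditional probabilities $g_0(a\mid X)$. Given $X$ and $A=d\in\{1,0\}$, the outcome $Y$ has density $r_0(\cdot\mid d,X)$. When $A=\mathrm{NA}$, we set $Y=0$. Let $N=m+l\to\infty$ with $m/N\to\alpha$.

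**One-sample scenario.** Here $l=0$, $N=m=n$, and $\alpha=\beta=1$. The label $A$ is the treatment if it is observed, and NA otherwise. Every term involving $Z$, $q_0$, or $l$ is to be deleted.

**Two-sample scenario.** Here $\alpha\in(0,1)$, the value NA does not occur, and $g_0$ is the propensity score $e_0$.

These are the observed-data densities displayed in Sections K3.1 and K4.1. Unconfoundedness and missingness at random enter only through this factorization.

### 2.3 Notations and Assumptions

**Assumption 2.1.** There are constants $\epsilon>0$ and $C<\infty$ such that, for $d\in\{1,0\}$,

$$
|\mu_0(d,\cdot)|\le C,\qquad \epsilon\le\sigma_0^2(d,\cdot)\le C,\qquad g_0(d\mid\cdot)\ge\epsilon,\qquad \kappa_0\le Cp_0 .
$$

This collects Assumptions K2.1, K3.3, K4.2, and K4.4. The model consists of all laws of the above form that satisfy it for some constants. Unmarked expectations refer to the true law.

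Functions written $f(d,x)$ are extended by $f(\mathrm{NA},x)=0$, and we put $\|f\|_d^2=\mathbb E[f(d,X)^2]$. Let $\omega_0=\kappa_0/p_0$, with $0/0=0$, and define the bounded weight

$$
\gamma_0(d,x)=(2d-1)\,\frac{\omega_0(x)}{g_0(d\mid x)} .
$$

Summing over the values of $A$ given $X$ shows that, whenever $\|f\|_1+\|f\|_0<\infty$,

$$
\mathbb E[\gamma_0(A,X)f(A,X)]=\mathbb E_{\kappa_0}[\Delta f]. \tag{2}
$$

To the densities $r_0$, $p_0$, and $q_0$ we attach, in this order, the functions

$$
\begin{aligned}
\phi_1&=\gamma_0(A,X)\{Y-\mu_0(A,X)\},\\
\phi_2&=\beta\{\tau_0(X)-\mathbb E[\tau_0(X)]\},\\
\phi_3&=(1-\beta)\{\tau_0(Z)-\mathbb E[\tau_0(Z)]\},
\end{aligned}
$$

and the sample fractions $(\alpha_1,\alpha_2,\alpha_3)=(\alpha,\alpha,1-\alpha)$. The functions $\phi_2$ and $\phi_3$ are bounded. The function $\phi_1$ is square integrable and satisfies $\mathbb E[\phi_1\mid A,X]=0$. Define

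$$
\begin{aligned}
V=\sum_j\frac{\mathbb E[\phi_j^2]}{\alpha_j}
&=\frac1\alpha\,\mathbb E\!\left[\omega_0(X)^2\left(\frac{\sigma_0^2(1,X)}{g_0(1\mid X)}+\frac{\sigma_0^2(0,X)}{g_0(0\mid X)}\right)\right]\\
&\quad+\frac{\beta^2}{\alpha}\operatorname{Var}(\tau_0(X))+\frac{(1-\beta)^2}{1-\alpha}\operatorname{Var}(\tau_0(Z)).
\end{aligned}\tag{3}
$$

## 3 Results for Both Scenarios

### 3.1 Efficiency Bound

We use the usual notion of regularity. An estimator $\widehat\tau_N$ is *regular with limit $T$* if the following holds for every regular parametric submodel $t\mapsto P_t$ through the truth, with ATE $\tau_t$, and every $h\in\mathbb R$:

$$
\sqrt N\,\bigl(\widehat\tau_N-\tau_{h/\sqrt N}\bigr)\xrightarrow{\ \mathrm d\ }T\qquad\text{when the data are drawn from }P_{h/\sqrt N}.
$$

We set $\operatorname{Var}(T)=\infty$ if $\mathbb E[T^2]=\infty$.

**Theorem 3.1 (Efficiency bound).** Under Assumption 2.1, the limit $T$ of any regular estimator satisfies $\mathbb E[T^2]\ge\operatorname{Var}(T)\ge V$.

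Appendix A gives the proof. It uses regularity only along submodels that multiply a single one of $r_0,p_0,q_0$ by $1+ts$ with $s$ bounded. In particular, the bound remains valid when $g_0$ is known.

### 3.2 ATE Estimator

Fix $L\ge2$. Independently of the data, partition the indices of the two samples into folds $I_1,\dots,I_L$ and $J_1,\dots,J_L$. In the two-sample scenario, the folds are balanced in the sense that

$$
|I_b|/m-|J_b|/l=O_p(N^{-1/2}). \tag{4}
$$

This holds for folds of equal size up to rounding, and also for independent uniform fold assignments.

Let $\widehat\mu^{(b)}$ and $\widehat\gamma^{(b)}$ estimate $\mu_0$ and $\gamma_0$ from the observations outside fold $b$. Define

$$
\begin{aligned}
\widehat\tau^{\mathrm{eff}}=\sum_{b=1}^L\Bigg[&\frac1m\sum_{i\in I_b}\Big(\widehat\gamma^{(b)}(A_i,X_i)\{Y_i-\widehat\mu^{(b)}(A_i,X_i)\}+\beta\,\Delta\widehat\mu^{(b)}(X_i)\Big)\\
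&+\frac{1-\beta}{l}\sum_{k\in J_b}\Delta\widehat\mu^{(b)}(Z_k)\Bigg].
\end{aligned}\tag{5}
$$

### 3.3 Asymptotic Normality

**Assumption 3.1.** For every fold $b$ and each $d\in\{1,0\}$, the errors $\|\widehat\mu^{(b)}-\mu_0\|_d$ and $\|\widehat\gamma^{(b)}-\gamma_0\|_d$ are $o_p(1)$, and their product is $o_p(N^{-1/2})$.

**Theorem 3.2 (Asymptotic normality).** Under Assumptions 2.1 and 3.1,

$$
\sqrt N\,(\widehat\tau^{\mathrm{eff}}-\tau_0)\xrightarrow{\ \mathrm d\ }\mathcal N(0,V).
$$

Appendix B gives the proof. Neither $\widehat\mu^{(b)}$ nor $\widehat\gamma^{(b)}$ has to be bounded.

## 4 One-Sample Scenario

With $\widehat\gamma^{(b)}(d,x)=(2d-1)/\widehat g^{(b)}(d\mid x)$, formula (5) is the one-sample estimator of Kato (2025).

**Corollary 4.1 (Theorems K3.3 and K3.5).** Under Assumption 2.1, every regular estimator has asymptotic variance at least

$$
V^{\mathrm{OS}}=\mathbb E\!\left[\frac{\sigma_0^2(1,X)}{g_0(1\mid X)}+\frac{\sigma_0^2(0,X)}{g_0(0\mid X)}+(\tau_0(X)-\tau_0)^2\right].
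$$

Suppose further that, for each $b$ and $d$, we have $\widehat g^{(b)}(d\mid\cdot)\ge\epsilon$, and that $\|\widehat\mu^{(b)}-\mu_0\|_d$ and $\|\widehat g^{(b)}-g_0\|_d$ are $o_p(1)$ with product $o_p(n^{-1/2})$. Then $\sqrt n(\widehat\tau^{\mathrm{eff}}-\tau_0)\xrightarrow{\mathrm d}\mathcal N(0,V^{\mathrm{OS}})$.

*Proof.* Since $\omega_0=1$, (3) equals $V^{\mathrm{OS}}$. The inequality $|\widehat\gamma^{(b)}-\gamma_0|\le\epsilon^{-2}|\widehat g^{(b)}-g_0|$ gives Assumption 3.1. Apply Theorems 3.1 and 3.2. ∎

## 5 Two-Sample Scenario

Let $v_0(d,x)=e_0(d\mid x)/\omega_0(x)$. With $\widehat\gamma^{(b)}(d,x)=(2d-1)/\widehat v^{(b)}(d,x)$, formula (5) is the two-sample estimator of Kato (2025).

**Corollary 5.1 (Theorems K4.2 and K4.4).** Let $V^{\mathrm{TS}}(\beta)$ be (3) with $g_0=e_0$. Under Assumption 2.1, every regular estimator has asymptotic variance at least $V^{\mathrm{TS}}(\beta)$.

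Suppose further that, for each $b$ and $d$, we have $\widehat v^{(b)}(d,\cdot)\ge\epsilon$, and that $\|\widehat\mu^{(b)}-\mu_0\|_d$ and $\|\widehat v^{(b)}-v_0\|_d$ are $o_p(1)$ with product $o_p(\min\{m,l\}^{-1/2})$. Then $\sqrt N(\widehat\tau^{\mathrm{eff}}-\tau_0)\xrightarrow{\mathrm d}\mathcal N(0,V^{\mathrm{TS}}(\beta))$.

*Proof.* Since $v_0\ge\epsilon/C$, we have $|\widehat\gamma^{(b)}-\gamma_0|\le C\epsilon^{-2}|\widehat v^{(b)}-v_0|$. As $\min\{m,l\}$ is of order $N$, Assumption 3.1 follows. Apply Theorems 3.1 and 3.2. ∎

**Remark (Efficiency gain).** If $p_0=q_0$ and $\beta=\alpha$, the last two terms of (3) add up to $\operatorname{Var}(\tau_0(X))$. Without the unlabeled sample, Corollary 4.1 with $g_0=e_0$ gives, on the $\sqrt N$ scale, the same first term plus $\operatorname{Var}(\tau_0(X))/\alpha$. This recovers the gain $(1/\alpha-1)\operatorname{Var}(\tau_0(X))$ of Section K6.

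## 6 Discussion and Limitations

**Comparison of the proofs.** The table shows what replaces each step of the existing lower-bound arguments.

| Existing step | Replacement |
|---|---|
| Describe the tangent space and place the candidate gradient in it | Truncate $\phi_1$ |
| Differentiate the ATE along general submodels, or control a von Mises remainder | The exact identity (6) |
| Apply local asymptotic normality and the convolution theorem, or the van Trees inequality | Bessel's inequality for three vectors |
| Use a separate efficiency theory for stratified samples | Independence of the two samples |

**The lower bound on the estimated denominators.** Theorems K3.5 and K4.4 do not list a lower bound on $\widehat g$ or $\widehat v$ among their hypotheses. The bound on $\widehat g$ appears in Assumption K3.4 and is used in the original one-sample proof, to which the two-sample proof refers. We state it explicitly because the conclusions are false if it is simply omitted.

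To see this, let all covariates be uniform on $[0,1]$, let $g_0(d\mid x)$ be constant, and let the outcomes be standard normal. Take $\widehat\mu=\mu_0=0$. Let $\widehat g$ (or $\widehat v$) equal $1/m$ on $[0,m^{-1/2}]$ and the truth elsewhere. All the rate conditions hold. Yet with probability tending to one, some labeled unit has $X_i\le m^{-1/2}$. On this event, given all $(X_i,A_i)$, the estimator is centered normal with variance at least one. It is therefore not even consistent.

**What is not proved.** We obtain the variance bound that Kato (2025) asserts, but not the finer convolution structure of the limit law. As in that paper, attainment means asymptotic normality with variance $V$. We do not revisit its separate consistency theorems or its Riesz regression procedures.

## 7 Conclusion

This study proves the efficiency theorem for semi-supervised ATE estimation from the weighting identity (2), Bessel's inequality, and the classical central limit theorem. Each term of the bound corresponds to one unknown density. The terms add because the corresponding likelihood ratios are uncorrelated, whether the unlabeled covariates come from the same sample or from a second one.

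## Appendix A. Proof of Theorem 3.1: Efficiency Bound

We may assume $\mathbb E[T^2]<\infty$, and we omit any index $j$ with $\phi_j=0$ almost surely. Write $[u]_K=\max\{-K,\min\{u,K\}\}$ and set

$$
s_1=[\phi_1]_K-\mathbb E\big[[\phi_1]_K\mid A,X\big],\qquad s_2=\phi_2,\qquad s_3=\phi_3 .
$$

These functions are bounded. Since $\mathbb E[\phi_1\mid A,X]=0$, we have $s_1\to\phi_1$ in $L_2$ as $K\to\infty$. Fix $K$ large enough that $\mathbb E[s_1^2]>0$.

**Step 1: The ATE moves linearly.** Submodel $j$ multiplies the $j$th of the densities $r_0,p_0,q_0$ by $1+ts_j$ and changes nothing else. By the centering of $s_j$, the result is a density for small $t$. This is a regular submodel with bounded score $s_j$. It stays in the model because the multiplier lies in $[1/2,3/2]$ for small $t$. Along it,

$$
\tau_t=\tau_0+tc_j,\qquad c_j=\mathbb E[\phi_js_j]. \tag{6}
$$

For $j=2,3$, this is immediate from (1) and $\mathbb E[s_j]=0$. For $j=1$, the regression function becomes $\mu_0+tf$, where $f(A,X)=\mathbb E[\{Y-\mu_0(A,X)\}s_1\mid A,X]$. Identity (2) then gives $\mathbb E_{\kappa_0}[\Delta f]=\mathbb E[\phi_1s_1]$.

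**Step 2: The likelihood ratios are uncorrelated.** Fix $h\ne0$ and put $t=h/\sqrt N$. The likelihood ratio $\Lambda_j$ of the data under submodel $j$ is the product of $1+ts_j$ over the $n_j$ observations of the relevant sample, where $(n_1,n_2,n_3)=(m,m,l)$.

Each $\Lambda_j$ has mean one. Since $\mathbb E[s_1\mid X]=0$, we have $\mathbb E[\Lambda_1\Lambda_2]=(1+t^2\mathbb E[s_1s_2])^m=1$. Also, $\Lambda_3$ is independent of $(\Lambda_1,\Lambda_2)$. Hence the $\Lambda_j$ are uncorrelated, and

$$
\operatorname{Var}(\Lambda_j)=\bigl(1+t^2\mathbb E[s_j^2]\bigr)^{n_j}-1\ \longrightarrow\ \exp\bigl(\alpha_jh^2\mathbb E[s_j^2]\bigr)-1 .
$$

**Step 3: Bessel's inequality.** Let $T_N=\sqrt N(\widehat\tau_N-\tau_0)$ and $M>0$. By Step 2,

$$
\operatorname{Var}([T_N]_M)\ \ge\ \sum_j\frac{\operatorname{Cov}([T_N]_M,\Lambda_j)^2}{\operatorname{Var}(\Lambda_j)} .
$$

The $j$th covariance is the mean of $[T_N]_M$ under submodel $j$ minus its mean under the truth. By regularity and (6), $T_N$ converges in distribution to $T+hc_j$ under the former and to $T$ under the latter. Since $[\,\cdot\,]_M$ is bounded and continuous, letting $N\to\infty$ gives

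$$
\operatorname{Var}([T]_M)\ \ge\ \sum_j\frac{\bigl(\mathbb E\bigl[[T+hc_j]_M-[T]_M\bigr]\bigr)^2}{\exp\bigl(\alpha_jh^2\mathbb E[s_j^2]\bigr)-1}.
$$

The map $[\,\cdot\,]_M$ is 1-Lipschitz. Therefore the left side is at most $\operatorname{Var}(T)$, and by dominated convergence the $j$th numerator tends to $h^2c_j^2$ as $M\to\infty$. Letting $M\to\infty$ and then $h\to0$, we obtain

$$
\operatorname{Var}(T)\ \ge\ \sum_j\frac{(\mathbb E[\phi_js_j])^2}{\alpha_j\,\mathbb E[s_j^2]} .
$$

As $K\to\infty$, the right side tends to $\sum_j\mathbb E[\phi_j^2]/\alpha_j=V$. ∎

## Appendix B. Proof of Theorem 3.2: Asymptotic Normality

With the true $\mu_0$ and $\gamma_0$ in place of their estimates, (5) equals

$$
\tau_0+\frac1m\sum_{i=1}^m(\phi_1+\phi_2)(W_i)+\frac1l\sum_{k=1}^l\phi_3(Z_k).
$$

The samples are independent and $\mathbb E[\phi_1\phi_2]=0$, so the central limit theorem gives the asserted limit for this quantity. It remains to show that using the estimates changes the contribution of each fold by $o_p(N^{-1/2})$.

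Fix $b$, and put $\delta=\widehat\mu^{(b)}-\mu_0$ and $\eta=\widehat\gamma^{(b)}-\gamma_0$. The change is exactly

$$
R=\frac1m\sum_{i\in I_b}F(W_i)+\frac1l\sum_{k\in J_b}G(Z_k)-\frac1m\sum_{i\in I_b}(\eta\delta)(A_i,X_i),
$$

where, suppressing the argument $(A,X)$,

$$
F(W)=\eta\,(Y-\mu_0)-\gamma_0\delta+\beta\,\Delta\delta(X),\qquad G(Z)=(1-\beta)\,\Delta\delta(Z).
$$

Let $\mathbb E_b$ denote expectation conditional on the partition and on $(\delta,\eta)$. Under this conditioning, the observations in fold $b$ remain independent and keep their original laws. Put $\xi=\sum_d(\|\delta\|_d+\|\eta\|_d)=o_p(1)$, and work on the event $\xi<\infty$, whose probability tends to one.

Because $\sigma_0^2$, $\gamma_0$, and $\omega_0$ are bounded, $\mathbb E_b[F^2]+\mathbb E_b[G^2]\le C'\xi^2$ for a constant $C'$. The term $\eta(Y-\mu_0)$ has mean zero, so (2) gives

$$
\mathbb E_b[F]+\mathbb E_b[G]=-\mathbb E_b[\gamma_0\delta]+\mathbb E_{\kappa_0}[\Delta\delta]=0 .
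$$

Thus the first two terms of $R$ together have conditional mean $(|J_b|/l-|I_b|/m)\,\mathbb E_b[G]$ and conditional variance at most $\mathbb E_b[F^2]/m+\mathbb E_b[G^2]/l$. By the Cauchy–Schwarz inequality, the third term has conditional absolute mean at most $\sum_d\|\eta\|_d\|\delta\|_d$. Using (4) and Assumption 3.1, we conclude that

$$
\sqrt N\,\mathbb E_b|R|\ \le\ O_p(1)\,\xi+\sqrt N\sum_d\|\eta\|_d\|\delta\|_d=o_p(1).
$$

For every $c>0$, Markov's inequality and bounded convergence now give

$$
\Pr\bigl(\sqrt N|R|>c\bigr)\le\mathbb E\Bigl[\min\bigl\{1,\ \sqrt N\,\mathbb E_b|R|/c\bigr\}\Bigr]\to0 .
$$

The number of folds is fixed, so the theorem follows. ∎

## Appendix C. Average Treatment Effect on the Treated

This appendix is not needed for the results above. It shows that the argument of Appendix A also gives the two ATT bounds in Appendix B of Kato (2025).

Put $\pi_0(x)=g_0(1\mid x)+g_0(0\mid x)$, $e_0(x)=g_0(1\mid x)/\pi_0(x)$, and $\rho_0=\mathbb E_{\kappa_0}[e_0]$. The ATT is $\theta_0=\mathbb E_{\kappa_0}[e_0\Delta\mu_0]/\rho_0$. For any other law in the model, written without the subscript,

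$$
\theta-\theta_0=\frac{\rho_0}{\rho}\,H,\qquad H=\frac{\mathbb E_\kappa[e\,(\Delta\mu-\theta_0)]}{\rho_0}.
$$

The quantity $H$ vanishes at the truth and is affine in each of $r,p,q,e$. With $w=(\Delta\mu_0-\theta_0)/\rho_0$, define

$$
\begin{aligned}
\phi_1'&=e_0(X)\,\phi_1/\rho_0, &
\phi_2'&=\beta\{(e_0w)(X)-\mathbb E_{p_0}[e_0w]\},\\
\phi_3'&=(1-\beta)\{(e_0w)(Z)-\mathbb E_{q_0}[e_0w]\}, &
\phi_4'&=\{A-e_0(X)\}\,(\omega_0w/\pi_0)(X),
\end{aligned}
$$

with $\phi_4'=0$ when $A=\mathrm{NA}$.

Construct $s_1,s_2,s_3$ from $\phi_1',\phi_2',\phi_3'$ as before. Add a fourth submodel that multiplies $g_0$ by $1+ts_4$, where $s_4=\phi_4'$. It leaves $\pi_0$ unchanged and adds $t\,e_0(1-e_0)\omega_0w/\pi_0$ to $e_0$.

Along submodel $j$, we have $H=t\,\mathbb E[\phi_j's_j]$. For $j=1$, apply (2) to $e_0f/\rho_0$, with $f$ as in Step 1. For $j=2,3,4$, substitute directly. Since $\rho\to\rho_0$ as $t\to0$, it follows that $\sqrt N(\theta_{h/\sqrt N}-\theta_0)\to h\,\mathbb E[\phi_j's_j]$.

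Finally, $\mathbb E[s_1\mid A,X]=0$ and $\mathbb E[s_4\mid X]=0$, so $s_1,s_2,s_4$ are pairwise orthogonal. Steps 2 and 3 therefore apply with $\alpha_4=\alpha$. Every regular ATT estimator has asymptotic variance at least $\sum_{j=1}^4\mathbb E[\phi_j'^{\,2}]/\alpha_j$, which equals

$$
\begin{aligned}
&\frac{1}{\alpha\rho_0^2}\,\mathbb E_{p_0}\!\left[\frac{\omega_0^2}{\pi_0}\left(e_0\sigma_0^2(1,\cdot)+\frac{e_0^2\,\sigma_0^2(0,\cdot)}{1-e_0}+e_0(1-e_0)(\Delta\mu_0-\theta_0)^2\right)\right]\\
&\qquad+\frac{\beta^2}{\alpha}\operatorname{Var}_{p_0}(e_0w)+\frac{(1-\beta)^2}{1-\alpha}\operatorname{Var}_{q_0}(e_0w).
\end{aligned}
$$

Taking $\alpha=\beta=1$ and deleting the last term gives the one-sample ATT bound. Taking $\pi_0=1$ gives the two-sample ATT bound. ∎
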